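# Sharp Exponents for Stable Parallelization of Randomized Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radon parallelization boosts the confidence of a randomized convex optimization algorithm by combining independent weak solutions, but unlike averaging it is discontinuous in these solutions. We determine how far this can be repaired for solutions in the unit ball of $\mathbb R^d$ and 1-Lipschitz quasi-convex objectives. Suppose that $c$ solutions are to be combined, $t$ of them may be bad, and an additive loss $\eta$ is allowed. Let $M_k$ be the largest product $(d_1+1)\cdots(d_k+1)$ with $d_1+\dots+d_k\le d$. For $1\le k<d$ and $M_k<c/t\le M_{k+1}$, the optimal Lipschitz constant of the combination step is $\Theta(\eta^{-1/k})$, with constants depending on $c$ and $d$. If also $c/t\ge2(d+1)^k$ and $\eta\le t/c$, we determine it up to a factor $O(k^2d^{3/2})$. We derive the best speedup of stable one-shot schemes from the same construction. The upper bound at the exact thresholds rests on a new finiteness principle for approximate Lipschitz selections, whose sharp finiteness numbers $M_k$ lead from Helly's $d+1$ to the $2^d$ of Fefferman and Shvartsman.

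## 1 Introduction

We study schemes that run a randomized algorithm $\mathcal A$ independently on $c$ processors and combine the results without observing the objective. Throughout, the solution space $\mathcal W$ is the closed Euclidean unit ball of $\mathbb R^d$, and the objective $f:\mathcal W\to\mathbb R$ is quasi-convex and 1-Lipschitz with minimum $f^*$. About the solutions $w_1,\dots,w_c$ we know only that each satisfies

$$P\big(f(w_i)-f^*>\epsilon\big)\le\delta .\tag{1}$$

Kamp, Boley and Gärtner [5] (see also [6]) combine them by iterated Radon points [2]. If $\mathcal A$ has runtime of order $\log^\kappa(1/\delta)$, their asymptotic speedup is of order $c^{\kappa/\log_2(d+2)}$.

In exchange for this guarantee, the scheme gives up the stability of averaging. Place four points at equal distances on a line in the plane. If the third is moved off the line by any amount, the Radon point is the second. If the second is moved instead, it is the third. An arbitrarily small rounding error can thus move the result by a constant. We ask how stable a scheme with guarantees of this kind can be made by spending processors or accuracy.

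**Definition 1.** *An aggregator is a map $\mathfrak a:\mathcal W^c\to\mathcal W$. Its* sensitivity *is its Lipschitz constant with respect to $\|w-w'\|=\frac1c\sum_i|w_i-w_i'|$. For $B\subset[c]$, let $\langle w_{-B}\rangle$ be the convex hull of the $w_i$ with $i\notin B$. For an integer $t<c$, the aggregator is* $(t,\eta)$-safe *if*

$$\operatorname{dist}\big(\mathfrak a(w),\langle w_{-B}\rangle\big)\le\eta\qquad\text{for all }w\text{ and all }|B|\le t .$$

*We write $L^*(c,t,\eta)$ for the infimum of the sensitivities of $(t,\eta)$-safe aggregators, and $\nu=c/t$.*

Safety is equivalent to $f(\mathfrak a(w))\le\max_{i\notin B}f(w_i)+\eta$ for all objectives and all $|B|\le t$, as one sees by taking a distance function for $f$. A Radon tree of height $h$ is $(2^h-1,0)$-safe. The average has sensitivity 1, but it is only $(t,2/\nu)$-safe.

The trade-off turns out to be governed by the numbers

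$$M_k=\max\Big\{\prod_{j=1}^k(d_j+1)\ :\ d_j\in\mathbb N_0,\ \sum_{j=1}^kd_j\le d\Big\},$$

so that $M_1=d+1$, $M_2=\lfloor(d+2)^2/4\rfloor$ and $M_d=2^d$. We show that for fixed $c,d$ and $1\le k<d$,

$$L^*(c,t,\eta)=\Theta\big(\eta^{-1/k}\big)\qquad\text{whenever } M_k<\nu\le M_{k+1}.$$

For example, let $d=4$ and $t=1$. The optimal sensitivity has order $\eta^{-1}$ on 6 to 9 processors, $\eta^{-1/2}$ on 10 to 12, and $\eta^{-1/3}$ on 13 to 16.

The two ends of this range come from known theorems. By Helly's theorem, exactly safe points exist for $\nu>d+1$. These centerpoints are used in Byzantine agreement [7] and confidence amplification [1], and work on computing them concerns depth and runtime [2, 3]. For $\nu>2^d$, bounded sensitivity follows directly from the finiteness principle for Lipschitz selections of Fefferman and Shvartsman [4], whose number $2^d$ was shown to be optimal by Shvartsman [9]. We are not aware of earlier work on the exponents in between. Our proofs borrow two ideas: lowering a finiteness number by Helly's theorem on a tree [9], and taking the Steiner point of a convex set that varies in a Lipschitz way [4].

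For high dimensions we give an explicit scheme, Alg. 1. For $|B|\le u\le c/2$ let

$$K(w,B)=\Big\{\sum_{i\notin B}\lambda_iw_i:\ 0\le\lambda_i\le\tfrac2c,\ \sum_{i\notin B}\lambda_i=1\Big\},\qquad \phi_u(x,w)=\max_{|B|\le u}\operatorname{dist}\big(x,K(w,B)\big).$$

**Algorithm 1:** *Stable parallelization*

**input:** algorithm $\mathcal A$, integers $c,t,k\ge1$ with $\nu\ge2(d+1)^k$, loss $0<\eta\le1/\nu$
**output:** solution in $\mathcal W$

1. **run** $\mathcal A$ on $c$ processors and **obtain** $w=(w_1,\dots,w_c)$
2. $t_0\leftarrow(d+1)^kt$, $\ \sigma_0\leftarrow2t_0/c$, $\ \theta\leftarrow(\eta/\sigma_0)^{1/k}$, $\ G_0\leftarrow\{\frac1c\sum_iw_i\}$
3. **for** $j=1,\dots,k$ **do**
4. &emsp;$t_j\leftarrow t_{j-1}/(d+1)$, $\ \sigma_j\leftarrow\theta\sigma_{j-1}$
5. &emsp;$G_j\leftarrow\{x\in\mathcal W:\ \phi_{t_j}(x,w)\le\sigma_j,\ \operatorname{dist}(x,G_{j-1})\le(2k+1)\sigma_{j-1}\}$
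6. **end for**
7. **return** the Steiner point of $G_k$

The scheme starts from the average (line 2). Each round gives up a factor $d+1$ in the number of tolerated bad solutions and reduces the loss by the factor $\theta$ (line 4), while staying close to the previous round (line 5). We make no claim about the cost of evaluating this or our other aggregators.

## 2 Safety and Sensitivity

We first prove the lower bound and then match it. For the lower bound, groups of equal solutions are split into simplices at smaller and smaller scales. Each split is too small to let a stable aggregator move away from the group it has leaned towards. We use the convention $0^0=1$.

**Lemma 2.** *Let $k\ge0$ and $L\ge1/2$. Let $d_1,\dots,d_{k+1}\ge1$ be integers with sum at most $d$, and put $M=\prod_j(d_j+1)$. There is a set $Q$ of $M$ labels and, for each $p\in Q$, a map $X_p:Q\to\mathcal W$ and a hyperplane $H_p$ containing $X_p(q)$ for all $q\ne p$, such that the following holds. If $\mathfrak a$ has sensitivity at most $L$ and $\omega\in Q^c$ uses no label more than $2c/M$ times, then for some $p\in Q$*

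$$\operatorname{dist}\big(\mathfrak a(X_p(\omega_1),\dots,X_p(\omega_c)),\,H_p\big)\ \ge\ \frac1{4M(4kL)^k}.$$

*Proof.* Put $n_j=d_j+1$, $N_j=n_1\cdots n_j$, $N_0=1$ and $Q=[n_1]\times\dots\times[n_{k+1}]$. Choose mutually orthogonal subspaces of dimensions $d_1,\dots,d_{k+1}$. In the $j$-th, let $v_{j,1},\dots,v_{j,n_j}$ be the unit vertices of a centered regular simplex. They sum to zero and have pairwise inner products $-1/d_j$. Let $s_j=\frac12(4kL)^{-(j-1)}$.

For a prefix $p$ of length $j\in\{0,\dots,k+1\}$ of a label, define

$$X_p(q)=\sum_{i=1}^{\min(j+1,\,k+1)}\mathbf 1[q\text{ extends }p_1\dots p_{i-1}]\;s_i\,v_{i,q_i}.$$

These points lie in $\mathcal W$ because $s_i\le2^{-i}$. Define affine functions by $\ell_\emptyset=1$ and, for $p$ of length $j\le k$ and $a\in[n_{j+1}]$,

$$\ell_{pa}(x)=\frac1{n_{j+1}}\Big(\ell_p(x)+\frac{d_{j+1}}{s_{j+1}}\,v_{j+1,a}\cdot x\Big).$$

Then $\sum_a\ell_{pa}=\ell_p$. Since the scales decrease, induction gives $|\nabla\ell_p|\le1/s_j$ for prefixes of length $j\ge1$.

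Fix $p\in Q$. We claim that $\ell_{p'}(X_p(q))=\mathbf 1[q\text{ extends }p']$ for every prefix $p'$ of $p$. This is true for the empty prefix. Suppose it holds for $p'$ of length $j$, and let $a=p_{j+1}$. If $q$ does not extend $p'$, both terms of $\ell_{p'a}(X_p(q))$ vanish. If it does, the value is $(1+d_{j+1}\,v_{j+1,a}\cdot v_{j+1,q_{j+1}})/n_{j+1}=\mathbf 1[q_{j+1}=a]$. This proves the claim, and $H_p=\{\ell_p=0\}$ is a hyperplane as required.

Write $y_p=\mathfrak a(X_p(\omega_1),\dots,X_p(\omega_c))$ for any prefix $p$. Starting from the empty prefix, repeatedly extend the current prefix $p$, of length $j$, by an $a$ with

$$\ell_{pa}(y_p)\ge\ell_p(y_p)/n_{j+1}.$$

If $j=k$, then $y_{pa}=y_p$. If $j<k$, the inputs of $y_{pa}$ and $y_p$ differ only at indices whose label extends $pa$. There are at most $2c/N_{j+1}$ such indices, and each point moves by $s_{j+2}$. Hence

$$|\ell_{pa}(y_{pa})-\ell_{pa}(y_p)|\le\frac1{s_{j+1}}\cdot L\cdot\frac{2s_{j+2}}{N_{j+1}}=\frac1{2kN_{j+1}} .$$

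So the quantity $N_j\ell_p(y_p)$ starts at 1, drops by at most $1/(2k)$ in each of the first $k$ steps, and does not drop in the last. The final label satisfies $\ell_p(y_p)\ge1/(2M)$. Therefore $\operatorname{dist}(y_p,H_p)\ge s_{k+1}/(2M)$. □

**Proposition 3.** *Let $k\ge0$, $1<\nu\le M_{k+1}$ and $L\ge1/2$. Every $(t,\eta)$-safe aggregator of sensitivity at most $L$ has*

$$\eta\ge\frac1{8\nu(4kL)^k}.$$

*Proof.* Start with integers $d_j$ that attain $M_{k+1}$ and lower them one unit at a time. Each step at most halves the product, so we reach a product $M$ with $\nu\le M<2\nu$. Delete the $d_j$ that are zero. This lowers $k$, which only increases the bound in Lemma 2.

Since $c\le Mt$, some $\omega\in Q^c$ uses each label at most $t$ times, and $t<2c/M$. Take $p$ from Lemma 2 and $B=\{i:\omega_i=p\}$. The solutions outside $B$ lie in $H_p$, so safety gives $\eta\ge1/(4M(4kL)^k)$. □

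We turn to the upper bound. A *selection* of a family of sets $F(z)$, $z\in Z$, is a map $g$ with $g(z)\in F(z)$ for all $z$. We use the following result.

**Finiteness principle** (Fefferman and Shvartsman [4, Theorem 1.2]). *Let $(Z,\rho)$ be a pseudometric space and let $F(z)\subset\mathbb R^d$, $z\in Z$, be nonempty, compact and convex. If every subset of at most $2^d$ points has a $\lambda$-Lipschitz selection, then $Z$ has a $\gamma_d\lambda$-Lipschitz selection, where $\gamma_d\ge1$ depends only on $d$.*

Smaller subsets suffice in an ultrametric space with few distinct distances, and this is where $M_k$ enters.

**Lemma 4.** *Let $(Z,u)$ be a finite ultrametric space with at most $k$ distinct nonzero distances, and let $F(z)\subset\mathbb R^d$ be convex. If every subset of at most $M_k$ points has a 1-Lipschitz selection, then $Z$ has a $2^{|Z|}$-Lipschitz selection.*

*Proof.* We use induction on $|Z|$. We may assume that $|Z|>M_k$ and that every proper subset has a $\lambda$-Lipschitz selection, where $\lambda=2^{|Z|-1}$.

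Let $r_1>\dots>r_k>0$ include all nonzero distances, and put $Z_0=Z$. For $j=1,\dots,k$, the equivalence relation $u<r_j$ splits $Z_{j-1}$ into $b_j$ classes. Keep a largest class as $Z_j$ and discard the others. Then $Z_k$ is a single point $z_0$, and $\prod_jb_j\ge|Z|>M_k$. By the definition of $M_k$, the number $m=\sum_j(b_j-1)$ of discarded classes is at least $d+1$.

Call these classes $P_1,\dots,P_m$, and put $R_i=r_j$ if $P_i$ was discarded in round $j$. Points of $P_i$ have distance $R_i$ from $z_0$. For $i'\ne i$, they have distance $\max(R_i,R_{i'})$ from points of $P_{i'}$.

Let $E_0=F(z_0)$. For $i\ge1$, let $E_i$ be the set of all $y$ for which some $\lambda$-Lipschitz selection $h$ on $P_i$ satisfies $|h(z)-y|\le\lambda R_i$ on $P_i$. These sets are convex, and any $m$ of them have a common point:

- If $E_i$ with $i\ge1$ is omitted, take a $\lambda$-Lipschitz selection $h$ on $Z\setminus P_i$ and use $h(z_0)$.
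- If $E_0$ is omitted, take one on $Z\setminus\{z_0\}$ and use $h(z_1)$, where $z_1\ne z_0$ is nearest to $z_0$. This works because $u(z,z_1)\le\max(u(z,z_0),u(z_0,z_1))=R_i$ for $z\in P_i$.

Since $m\ge d+1$, Helly's theorem gives a point $y$ in all the sets. Map $z_0$ to $y$, and on each $P_i$ use a selection that witnesses $y\in E_i$. Values on different classes differ by at most $\lambda(R_i+R_{i'})\le2\lambda\max(R_i,R_{i'})$. The resulting selection is $2\lambda$-Lipschitz. □

Cutting an arbitrary space into $k$ ranges of scales now gives a finiteness principle for approximate selections.

**Proposition 5.** *There is a constant $C_d\ge1$ with the following property. Let $1\le k\le d$ and $0<\eta\le1$. Let $(Z,\rho)$ be a pseudometric space and let $F(z)\subset\mathcal W$ be nonempty, compact and convex. If every subset of at most $M_k$ points has a 1-Lipschitz selection, then some $C_d\eta^{-1/k}$-Lipschitz map $g:Z\to\mathcal W$ satisfies $\operatorname{dist}(g(z),F(z))\le\eta$ for all $z$.*

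*Proof.* By the finiteness principle, applied to the sets $(F(z)+\eta\mathcal W)\cap\mathcal W$, it suffices to treat $|Z|\le n:=2^d$.

Put $\theta=\eta^{1/k}$ and $a=1/(n2^n)$. For $1\le j\le k$, write $z\sim_jz'$ if the two points are joined by a chain with steps of length at most $a\theta^j$. These equivalence relations are nested, and $z\sim_jz'$ implies $\rho(z,z')\le2^{-n}\theta^j$. Let $j(z,z')$ be the largest $j$ with $z\sim_jz'$, or $0$ if there is none.

On each $\sim_1$-class, the formula $u(z,z')=2^{-n}\theta^{j(z,z')}$ for $z\ne z'$ defines an ultrametric $u\ge\rho$ with at most $k$ nonzero values. Applying Lemma 4 to each class gives a selection $h$ on $Z$ with

$$|h(z)-h(z')|\le\theta^{j(z,z')}\qquad\text{whenever }j(z,z')\ge1 .$$

For $j(z,z')=0$ the difference is at most 2.

Let $g$ be constant on each $\sim_k$-class, equal to the value of $h$ at one of its members. Then $|g(z)-h(z)|\le\theta^k=\eta$. If $j=j(z,z')<k$, the members chosen for $z$ and $z'$ have the same index $j$. Hence $|g(z)-g(z')|\le2\theta^j$, while $\rho(z,z')>a\theta^{j+1}$. So $g$ is $2/(a\theta)$-Lipschitz, and $C_d=2\gamma_d/a$ works. □

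**Theorem 6.** *Let $1\le k\le d$ and $0<\eta\le1/2$. If $t\ge0$ and $c>M_kt$, there is a $(t,\eta)$-safe aggregator of sensitivity at most $C_d\frac c{c-M_kt}\eta^{-1/k}$. If $k<d$ and $M_k<\nu\le M_{k+1}$, then*

$$\frac1{4k}(8\nu\eta)^{-1/k}\ \le\ L^*(c,t,\eta)\ \le\ C_d\,\frac c{c-M_kt}\,\eta^{-1/k}.$$

*Proof.* Let $Z$ consist of the pairs $(w,B)$ with $w\in\mathcal W^c$ and $|B|\le t$. Put

$$\rho\big((w,B),(w',B')\big)=\frac c{c-M_kt}\|w-w'\|,\qquad F(w,B)=\langle w_{-B}\rangle .$$

Given at most $M_k$ pairs, at least $c-M_kt$ indices belong to none of their sets $B$. Averaging the solutions with these indices is a 1-Lipschitz selection on those pairs. The map $g$ from Proposition 5 does not depend on $B$, since pairs with the same $w$ have distance zero. It is the desired aggregator.

For the lower bound, compare the constant inputs $(e,\dots,e)$ and $(-e,\dots,-e)$ for a unit vector $e$. They show that every safe aggregator has sensitivity at least $1-\eta\ge1/2$. Now apply Proposition 3. □

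The exponent is the same for every norm on the inputs, since changing the norm costs a factor depending only on $c$ and $d$. The numbers $M_k$ in Proposition 5 cannot be lowered for $2\le k\le d$. If $M_k-1$ points sufficed, the same proof would give $L^*(M_k,1,\eta)=O(\eta^{-1/k})$, whereas the true order is $\eta^{-1/(k-1)}$.

## 3 Sensitivity for High-Dimensional Problems

The constant $C_d$ obtained above is at least doubly exponential in $d$. In this section we show that, away from the thresholds, the lower bound is correct up to a polynomial factor.

The Steiner point of a nonempty compact convex set $G$ is $\mathbb E[h_G(\xi)\xi]$, where $h_G$ is the support function and $\xi$ is a standard Gaussian vector. It lies in $G$ [8]. It is $\sqrt d$-Lipschitz in the Hausdorff distance, because $\mathbb E[|\xi|\,|e\cdot\xi|]\le\sqrt d$ for unit vectors $e$.

**Proposition 7.** *Let $k\ge1$, $\nu\ge2(d+1)^k$ and $0<\eta\le1/\nu$. The aggregator of Alg. 1 is $(t,\eta)$-safe and has sensitivity at most $88kd^{3/2}(\nu\eta)^{-1/k}$. If also $\nu\le M_{k+1}$, this is optimal up to a factor $O(k^2d^{3/2})$.*

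*Proof.* For $|B|\le c/2$, the compact convex set $K(w,B)$ lies in $\langle w_{-B}\rangle$, contains the average of the solutions outside $B$, and shrinks as $B$ grows. Using the same weights for $w$ and $w'$ shows that it is 2-Lipschitz in $w$ for the Hausdorff distance. Thus $\phi_u$ is convex in $x$ and 2-Lipschitz in $w$.

Every $y\in G_j(w)$ satisfies $\phi_{t_j}(y,w)\le\sigma_j$. For $j\ge1$ this is the definition. For $j=0$ it holds because removing $B$ moves the average by at most $2|B|/c$.

Let $y\in G_{j-1}(w)$ and $\sigma=\sigma_{j-1}$. Consider the sets $K(w,B)\cap(y+\sigma\mathcal W)$ with $|B|\le t_j$. Any $d+1$ of them intersect, since the union of their index sets has at most $t_{j-1}$ elements. Helly's theorem gives a point $x^*\in\mathcal W$ with

$$|x^*-y|\le\sigma,\qquad\phi_{t_j}(x^*,w)=0.\tag{2}$$

In particular, all $G_j(w)$ are nonempty, compact and convex. Since $t_k=t$ and $\sigma_k=\eta$, the aggregator is safe.

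We show that $G_j$ is $D_j$-Lipschitz in the Hausdorff distance, where

$$D_0=1,\qquad D_j=\max\big\{(4k+4)/\theta,\ (1+1/k)D_{j-1}\big\}.$$

Let $\zeta=\|w-w'\|$ and $\tau=\frac\zeta\sigma\max\{2/\theta,\,D_{j-1}/(2k)\}$. By subdividing the segment from $w$ to $w'$, we may assume $\tau\le1$. Given $x\in G_j(w)$, choose $y\in G_{j-1}(w)$ with $|x-y|\le(2k+1)\sigma$. Take $x^*$ from Eq. 2 and put $x'=(1-\tau)x+\tau x^*$. Then

$$\phi_{t_j}(x',w')\le(1-\tau)\sigma_j+2\zeta\le\sigma_j,$$

$$\operatorname{dist}(x',G_{j-1}(w'))\le(2k+1)\sigma-2k\tau\sigma+D_{j-1}\zeta\le(2k+1)\sigma .$$

So $x'\in G_j(w')$, and $|x-x'|\le(2k+2)\tau\sigma=D_j\zeta$. The claim follows by symmetry.

Since $\theta\le1$, we get $D_k\le(1+1/k)^k(4k+4)/\theta\le22k/\theta$. Moreover,

$$1/\theta=(d+1)\big(2/(\nu\eta)\big)^{1/k}\le4d(\nu\eta)^{-1/k}.$$

The Steiner point contributes the remaining factor $\sqrt d$. The last assertion follows from Theorem 6. □

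For fixed $k$ we have $M_{k+1}\ge(d/(k+1))^{k+1}$. So Proposition 7 covers $\nu=d^g$ for every fixed $g\in(k,k+1)$ once $d$ is large.

If the sensitivity has to stay close to that of the average, then hardly anything can be gained over its loss $2/\nu$.

**Corollary 8.** *Let $d\to\infty$, with $\nu>1$ and $\log\nu\le d^{o(1)}$. Every $(t,\eta)$-safe aggregator of sensitivity at most $d^{o(1)}$ has $\eta\ge\frac18\nu^{-1-o(1)}$.*

*Proof.* Let $L=d^{o(1)}$, $L\ge1$, bound the sensitivity, and put $k=\lfloor2\log_d\nu\rfloor$. For large $d$ we have $k+1\le\sqrt d$, so $M_{k+1}\ge d^{(k+1)/2}\ge\nu$. Apply Proposition 3. For $k=0$ it gives $\eta\ge1/(8\nu)$. Otherwise $(4kL)^k\le\nu^{2\log_d(4kL)}=\nu^{o(1)}$. □

## 4 Speedup for Stable Aggregators

We now return to independent, identically distributed solutions and allow the final error to be $2\epsilon$. Fix $c$, $\epsilon$ and $L$. For an aggregator, consider the supremum of

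$$P\big(f(\mathfrak a(w))-f^*>2\epsilon\big)$$

over all objectives and distributions that satisfy Eq. 1. Let $\Delta^*(\delta)$ be the infimum of this value over aggregators of sensitivity at most $L$. We write $\operatorname{KL}$ for the binary relative entropy.

**Proposition 9.** *Let $2\le k\le d$ and $M=M_k$, let $c$ be a multiple of $M$, and let $0<\epsilon\le1/2$. Suppose that*

$$C_d\,\frac cM\,\epsilon^{-1/k}\ \le\ L\ <\ \frac1{4(k-1)}(8M\epsilon)^{-1/(k-1)} .$$

*Then for $0<\delta\le1/M$,*

$$\frac{e^{-c\operatorname{KL}(1/M\,\|\,\delta)}}{M(c+1)^M}\ \le\ \Delta^*(\delta)\ \le\ e^{-c\operatorname{KL}(1/M\,\|\,\delta)} .$$

For fixed $c$ and $d$, this range of $L$ is nonempty for all sufficiently small $\epsilon$.

*Proof.* Use Theorem 6 with $t=c/M-1$ and $\eta=\epsilon$. That aggregator can fail only if at least $c/M$ solutions have error above $\epsilon$. Chernoff's bound gives the upper estimate.

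For the lower estimate, use Lemma 2 with $k-1$ in place of $k$ and integers $d_j$ that attain $M$, deleting zeros as before. By the assumption on $L$, the distance in the lemma exceeds $2\epsilon$.

For $p\in Q$, take the convex objective $f_p=\operatorname{dist}(\cdot,H_p)$. A processor draws the label $q=p$ with probability $\delta$, and each other label with probability $(1-\delta)/(M-1)$. It returns $X_p(q)$. This satisfies Eq. 1 with $f^*=0$.

Call $\omega\in Q^c$ balanced if it uses each label exactly $c/M$ times. For every $p$, each balanced sequence has probability

$$\delta^{c/M}\Big(\frac{1-\delta}{M-1}\Big)^{c-c/M}=M^{-c}e^{-c\operatorname{KL}(1/M\,\|\,\delta)} .$$

The number of balanced sequences is the largest of at most $(c+1)^M$ multinomial coefficients with sum $M^c$. It is therefore at least $M^c/(c+1)^M$. By Lemma 2, each balanced sequence causes a failure for some $p$. Summing over the sequences and averaging over $p$ proves the claim. □

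The hard instances depend on the aggregator only through $L$. The lower estimate therefore also holds for randomized aggregators whose realizations all have sensitivity at most $L$.

As in [5], let $\mathcal A$ achieve Eq. 1 in time $T(\epsilon,\delta)=(a_\epsilon+b_\epsilon\log_2\frac1\delta)^\kappa$ with $b_\epsilon>0$. A stable scheme that relies only on Eq. 1 and aims at failure probability $\Delta$ can at best run $\mathcal A$ with

$$\delta(\Delta)=\sup\{\delta:\Delta^*(\delta)\le\Delta\}.$$

We compare this with the serial time for the same guarantee. The cost of aggregation does not depend on $\Delta$ and is left out.

**Corollary 10.** *For $k,c,\epsilon,L$ as in Proposition 9, the optimal asymptotic speedup at sensitivity $L$ is*

$$\lim_{\Delta\to0}\frac{T(2\epsilon,\Delta)}{T(\epsilon,\delta(\Delta))}=\Big(\frac{b_{2\epsilon}}{b_\epsilon}\cdot\frac c{M_k}\Big)^\kappa .$$

*Proof.* The function $\Delta^*$ is nondecreasing, and Proposition 9 gives $\Delta^*(\delta)=\Theta(\delta^{c/M_k})$ as $\delta\to0$. Hence $\log(1/\delta(\Delta))\sim\frac{M_k}c\log(1/\Delta)$. □

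## 5 Conclusion

For bounded domains and Lipschitz objectives, Radon parallelization can be made stable, and we have determined the exponent of the price. For $d\ge2$, any substitute for the Radon point of $d+2$ solutions that loses at most $\eta$ has sensitivity $\Omega(1/\eta)$ as $\eta\to0$. Reducing this to order $\eta^{-1/k}$, for $2\le k\le d$, takes exactly $M_k+1$ solutions. At the corresponding sensitivity and for sufficiently small $\epsilon$, the best asymptotic speedup is proportional to $(c/M_k)^\kappa$.

Three questions remain open: whether the exact thresholds can be reached with constants polynomial in $d$ for fixed $k$, whether the factor $d^{3/2}$ in Proposition 7 is necessary, and whether aggregators with the optimal exponents can be evaluated in polynomial time.
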